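# A Short Proof of a Corrected Bayesian Suboptimality Bound for Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

When a policy is learned offline among $K$ actions, a useful guarantee should involve only the uncertainty about the optimal action. The main theorem of Aouali, Brunel, Rohde and Korba (2025) is of this kind. For $d$-dimensional features, it bounds the Bayesian suboptimality of the greedy policy by $2\sqrt d$ times the expected posterior standard deviation at the optimal action. We show that this statement is false for large $K$, so it cannot be proved as printed. We prove it with the constant $2+\sqrt{2\log K}$, which is asymptotically optimal, and with the printed constant whenever $K\le e^{2d-1}/(4d)$. The proof takes a few lines and rests on one elementary inequality for the Gaussian density. We also recover the paper's rate in the sample size $n$ without concentration inequalities, and improve it to $\mathcal O(\sqrt{\log n}/n)$ when the logging policy has full support.

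## 1 INTRODUCTION

In an off-policy contextual bandit, a learner receives logged contexts, actions and rewards, and must output a policy without further interaction. With many actions, most of them are rarely observed. Aouali et al. (2025) address this with the structured direct method (sDM), which shares information across actions through a hierarchical Gaussian prior and acts greedily on the posterior mean. Their main theorem, the *covariance-dependent bound*, asserts that the Bayesian suboptimality (BSO) of the greedy policy satisfies

$$
\mathrm{BSO}(\hat\pi_{\mathrm G})\le 2\sqrt d\;U,\qquad U:=\mathbb E\big[\|\phi(X)\|_{\hat\Sigma_{\pi_*(X)}}\big].\tag{1}
$$

Here $\pi_*(X)$ is the optimal action, and $\|\phi(X)\|_{\hat\Sigma_a}$ is the posterior standard deviation of the mean reward of action $a$.

Their proof (Appendix E.3) treats the estimation error at $\pi_*(X)$ as a centered Gaussian given the data. This is correct for a fixed action. However, $\pi_*(X)$ is selected using the true parameter, which biases its error upward. The bias can be of order $\sqrt{\log K}$ standard deviations, and (1) then fails.

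**Contributions.** We give a counterexample to (1), so we do not prove the printed statement for all $K$. We instead give a short proof of the same inequality, under the same assumptions and with no additive term, with an asymptotically optimal constant. The proof yields (1) itself for $K\le e^{2d-1}/(4d)$, and the factor $2$ in this exponent cannot be increased. The published scaling with $n$ was deduced from (1), so we also prove it anew. A scalar recursion replaces the binomial and matrix concentration used for it.

**Related work.** The closest work is the thesis of Aouali (2026, Appendix C), whose revised argument already introduces a dependence on $\log K$. It takes a union bound over $K$ confidence ellipsoids of radius

$$
\alpha=\Big(d+2\sqrt{d\log(K/\delta)}+2\log(K/\delta)\Big)^{1/2}.
$$

It then treats the failure event by Cauchy–Schwarz, and bounds the resulting second moment through another union bound. This leads to $\alpha U$ plus a remainder proportional to $\sqrt\delta$. Our proof needs no ellipsoid, failure event or second moment. It also gives a bound of that form with a smaller multiplier and a remainder proportional to $\delta$ (Appendix A.1).

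Several ingredients are borrowed. Bounding a maximum by a threshold plus a sum of overshoots goes back to Lai and Robbins (1976), and Russo and Van Roy (2014) use it for Bayesian regret. The step we add is to bound the overshoots by a fraction of the quantity being estimated, so that they can be absorbed. Russo and Zou (2020) study selection bias in general. Petrik et al. (2023) find upper and lower bounds of order $\sqrt{\log K}$ for a high-confidence version of offline regret. Rank-one updates were used to study average posterior variances by Sollich (1999), and to avoid matrix concentration by Mourtada and Rosasco (2022). Bayesian rates of order $1/n$ are known in best-arm identification (Komiyama et al., 2021).

## 2 BACKGROUND

We write $y_+=\max(y,0)$ and $\|v\|_P=\sqrt{v^\top Pv}$. The Euclidean norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order.

There are $K\ge2$ actions. Action $a$ has a parameter $\theta_a\in\mathbb R^d$ and mean reward $r(x,a)=\phi(x)^\top\theta_a$ in context $x$. The design $D=(X_i,A_i)_{i\le n}$ consists of $n\geq1$ i.i.d. pairs with $X_i\sim\nu$ and $A_i\sim\pi_0(\cdot\mid X_i)$. The rewards are $R_i=r(X_i,A_i)+\eta_i$, with i.i.d. noise $\eta_i\sim\mathcal N(0,\sigma^2)$, and the learner observes $S=(X_i,A_i,R_i)_{i\le n}$.

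Policies are evaluated on a fresh context $X\sim\nu$. We take $\mathbb E\|\phi(X)\|<\infty$, so that rewards are integrable. The optimal action is $\pi_*(x)=\arg\max_a r(x,a)$. Ties are always broken by smallest index.

## 3 LINEAR-GAUSSIAN CASE

As in Aouali et al. (2025), the true parameters are drawn from the prior used by the learner:

$$
\psi\sim\mathcal N(\mu,\Sigma),\qquad \theta_a\mid\psi\sim\mathcal N(W_a\psi,\Sigma_a)\quad\text{independently over }a.\tag{2}
$$

The four objects $(\psi,\theta)$, $D$, $(\eta_i)_{i\le n}$ and $X$ are mutually independent.

Given $D$, the parameters and rewards are jointly Gaussian. Hence $\psi\mid S\sim\mathcal N(\bar\mu,\bar\Sigma)$ and $\theta_a\mid S\sim\mathcal N(\hat\mu_a,\hat\Sigma_a)$. The posterior means are affine in the rewards. The posterior covariances depend only on $D$ and are dominated by the prior covariances. The estimate and the policy of sDM are

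$$
\hat r(x,a)=\phi(x)^\top\hat\mu_a,\qquad \hat\pi_{\mathrm G}(x)=\arg\max_a\hat r(x,a).
$$

**Closed forms.** These are needed only for the scaling with $n$. Put

$$
G_a=\sigma^{-2}\sum_{i:A_i=a}\phi(X_i)\phi(X_i)^\top,\qquad B_a=\sigma^{-2}\sum_{i:A_i=a}R_i\phi(X_i),\qquad \tilde\Sigma_a=(\Sigma_a^{-1}+G_a)^{-1}.
$$

Bayesian linear regression gives $\theta_a\mid\psi,S\sim\mathcal N\big(\tilde\Sigma_a(\Sigma_a^{-1}W_a\psi+B_a),\tilde\Sigma_a\big)$. Averaging over $\psi\mid S$ yields

$$
\hat\mu_a=\tilde\Sigma_a(\Sigma_a^{-1}W_a\bar\mu+B_a),\qquad
\hat\Sigma_a=\tilde\Sigma_a+\tilde\Sigma_a\Sigma_a^{-1}W_a\bar\Sigma W_a^\top\Sigma_a^{-1}\tilde\Sigma_a.\tag{3}
$$

## 4 ANALYSIS

This section states and discusses the results. Appendix A proves them.

### 4.1 Bayesian Suboptimality

The metric is $\mathrm{BSO}(\hat\pi_{\mathrm G})=\mathbb E[r(X,\pi_*(X))-r(X,\hat\pi_{\mathrm G}(X))]$, averaged over parameters, data and context. The greedy action is a function of $(S,X)$, and $\mathbb E[r(X,a)\mid S,X]=\hat r(X,a)$. Therefore

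$$
\mathrm{BSO}(\hat\pi_{\mathrm G})=\mathbb E\Big[r(X,\pi_*(X))-\max_b\hat r(X,b)\Big].\tag{4}
$$

### 4.2 Theoretical Results

**Theorem 1 (Corrected Covariance-Dependent Bound).** *Under the prior (2), for every $c>\sqrt{2\log K}$,*

$$
\mathrm{BSO}(\hat\pi_{\mathrm G})\le\frac{c}{1-Ke^{-c^2/2}}\;U.\tag{5}
$$

*In particular,*

$$
\mathrm{BSO}(\hat\pi_{\mathrm G})\le\big(2+\sqrt{2\log K}\big)\,\mathbb E\big[\|\phi(X)\|_{\hat\Sigma_{\pi_*(X)}}\big],\tag{6}
$$

*and the printed bound (1) holds whenever $K\le e^{2d-1}/(4d)$.*

The constant in (6) depends on neither $d$ nor $n$. The message of the original theorem is preserved: the greedy policy does well as soon as the optimal action is well estimated on average. For $d=10$, the dimension in the main synthetic experiments of Aouali et al. (2025), Theorem 1 gives (1) for up to four million actions. The next result shows that some restriction on $K$ is necessary.

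**Proposition 2 (Counterexample).** *Take $\mu=0$, $\Sigma=\tau^2I_d$, $W_a=\Sigma_a=I_d$, $\phi(x)=x$, and $\nu$ uniform on the unit sphere. Let $L=\{A_1,\dots,A_n\}$, and let $M_K$ be the expected maximum of $K$ independent standard Gaussians. For every logging policy,*

$$
\mathrm{BSO}(\hat\pi_{\mathrm G})\ge M_K-\frac{\mathbb E|L|}{\sqrt{2\pi}},\qquad U\le\sqrt{1+\tau^2}.
$$

We have $|L|\le n$, and it is classical that $M_K/\sqrt{2\log K}\to1$. Thus (1) fails for every $d$ and $n$ once $K$ is large. For a concrete instance, take $d=n=1$, $\tau=0.1$ and $K=100$, for which $M_{100}=2.507\ldots$ (Harter, 1961). The left side of (1) then exceeds $2.1$, while the right side is below $2.01$.

Taking $n=1$ and $\tau\to0$ shows that any constant valid for all instances with given $d$ and $K$ is at least $M_K-1/\sqrt{2\pi}$. So (6) is asymptotically optimal, including its leading factor. It also follows that, for each $\varepsilon>0$ and all large $d$, (1) fails on some instance whenever $K\ge e^{(2+\varepsilon)d}$.

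We turn to the dependence on $n$. We use the conditions of Aouali et al. (2025, Appendix E.7), except that their fourth-moment constant is not needed.

- **(A0)** $\Sigma_a=\sigma_0^2I$, $\Sigma=\tau^2I$, $W_aW_a^\top=I$, $\phi(x)=x$ and $\|x\|\le1$.
- **(A1)** The smallest eigenvalue $g$ of $\mathbb E[XX^\top]$ is positive.
- **(A2)** The law of $X_i$ given $A_i$ is $\nu$. Equivalently, $\pi_0(a\mid x)$ equals a constant $p_a$ for $\nu$-almost every $x$.

Write $p_*=p_{\pi_*(X)}$ and $Q_n=\mathbb E[1/(1+np_*)]$. Their *scaling with $n$* theorem asserts that, for large $n$,

$$
\mathrm{BSO}(\hat\pi_{\mathrm G})=\mathcal O\Big(\sqrt{d\,\mathbb E\big[e^{-np_*^2/2}\big]+d/n}+\sqrt{d\,Q_n}\Big),\tag{7}
$$

where $\mathcal O$ hides $\sigma,\sigma_0,\tau$ and $g$. Since $\pi_*$ is random, we take these expectations over $\theta$ as well as $X$.

**Theorem 3 (Scaling with $n$).** *Assume (A0)–(A2). Let $\beta=g\sigma_0^2/(\sigma^2+\sigma_0^2)$ and $\rho_n=\mathbb E[1/(1+\beta np_*)]$. For every $n\ge1$,*

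$$
\mathrm{BSO}(\hat\pi_{\mathrm G})\le\big(2+\sqrt{2\log K}\big)\sqrt{(\sigma_0^2+\tau^2)\rho_n},\tag{8}
$$

$$
\mathrm{BSO}(\hat\pi_{\mathrm G})\le(\sigma_0+\tau)\Big(\sqrt{2d\log(Kn)}\,\rho_n+\frac1n\Big).\tag{9}
$$

*If $K\le e^{2d-1}/(4d)$, or if $np_a\ge\log(Kn)$ for all $a$, then*

$$
\mathrm{BSO}(\hat\pi_{\mathrm G})\le\frac{3(\sigma_0+\tau)}{\beta}\sqrt{d\,Q_n}.\tag{10}
$$

When $\pi_0$ has full support, (10) proves (7) for large $n$, without its first term and with a constant independent of $K$. In that case (9) gives the faster rate $\mathcal O(\sqrt{\log n}/n)$ on each fixed instance.

For arbitrary $(p_a)$, (8) proves (7) for all $n$, with $d$ replaced by $\log K$. Here the dependence on $K$ is unavoidable. If $\pi_0$ logs a single action, Proposition 2 gives $\mathrm{BSO}(\hat\pi_{\mathrm G})\ge M_K-1/\sqrt{2\pi}$ for every $n$, whereas the right side of (7) is $\mathcal O(\sqrt d)$.

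**Technical Challenges.** The difficulty in Theorem 1 is to control the selection bias without leaving an additive term. The earlier proofs begin by replacing $\max_b\hat r(X,b)$ in (4) with $\hat r(X,\pi_*(X))$, and this can lose too much. Suppose two actions have posterior rewards $0$ and $Z-t$, with $Z\sim\mathcal N(0,1)$ and $t>0$. The error at the optimal action has mean at least $t\,\mathbb P(Z>t)$, while its posterior standard deviation has mean $\mathbb P(Z>t)$. The ratio is unbounded in $t$. We keep the common baseline $\max_b\hat r(X,b)$ for all actions. The optimal action then has the largest excess over the baseline, which is what lets us absorb the remainder.

## 5 CONCLUSION

The covariance-dependent bound for sDM is false as printed. It becomes true, with a proof of a few lines, once $2\sqrt d$ is replaced by $2+\sqrt{2\log K}$. The argument uses only that each action's mean reward has a Gaussian posterior, so it allows any correlation between actions. Like the original, it requires a well-specified prior. We have not found the best constant for each finite $K$. In particular, we leave (1) undecided for $K$ between $e^{2d-1}/(4d)$ and the point where Proposition 2 refutes it.

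## ORGANIZATION OF THE SUPPLEMENTARY MATERIAL

- **Appendix A.1** proves Theorem 1 and does not use the other two parts.
- **Appendix A.2** proves Proposition 2.
- **Appendix A.3** proves Theorem 3.

## A PROOFS

Throughout, $A_*=\pi_*(X)$.

### A.1 Main Result

If $Y\sim\mathcal N(m,s^2)$ with $m\le0$, and $c\ge0$, then

$$
\mathbb E[(Y-cs)_+]\le e^{-c^2/2}\,\mathbb E[Y_+].\tag{11}
$$

For $s=0$, both sides vanish. Otherwise, the density $f$ of $Y$ satisfies $f(y+cs)=f(y)\,e^{-c(y-m)/s-c^2/2}\le e^{-c^2/2}f(y)$ for $y\ge0$. Multiplying by $y$ and integrating over $y\geq0$ gives (11).

*Proof of Theorem 1.* Put

$$
Y_a=r(X,a)-\max_b\hat r(X,b),\qquad s_a=\|\phi(X)\|_{\hat\Sigma_a},\qquad \Delta=\mathbb E[(Y_{A_*})_+]<\infty.
$$

By (4), $\mathrm{BSO}(\hat\pi_{\mathrm G})\le\Delta$. For every outcome,

$$
(Y_{A_*})_+\le c\,s_{A_*}+\sum_a(Y_a-c\,s_a)_+.
$$

For each fixed $a$, the law of $Y_a$ given $(S,X)$ is Gaussian with nonpositive mean and standard deviation $s_a$. Take expectations, apply (11), and then use $Y_a\le Y_{A_*}$:

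$$
\Delta\;\le\;cU+e^{-c^2/2}\sum_a\mathbb E[(Y_a)_+]\;\le\;cU+Ke^{-c^2/2}\,\Delta.\tag{12}
$$

Solving for $\Delta$ proves (5). The other two claims are choices of $c$.

For (6), let $t=\sqrt{2\log K}>1$ and $c=t+1$. Then $Ke^{-c^2/2}=e^{-t-1/2}\le1/(t+2)$, because $e^x\ge1+x+x^2/2$ for $x\geq 0$. The constant in (5) is therefore at most $t+2$.

For (1), let $c=2\sqrt d\,\big(1-\frac1{4d}\big)$. Then $c^2/2\ge2d-1$, so the hypothesis on $K$ gives $Ke^{-c^2/2}\le\frac1{4d}$. The constant in (5) is therefore at most $2\sqrt d$. ∎

**Remark.** Suppose $s_a\le\bar s$ for all $a$, so that $\mathbb E[(Y_a)_+]\le\bar s/\sqrt{2\pi}$. For any $\delta\in(0,1]$, the first inequality in (12) with $c=\sqrt{2\log(K/\delta)}$ gives

$$
\mathrm{BSO}(\hat\pi_{\mathrm G})\le\sqrt{2\log(K/\delta)}\;U+\frac{\delta\,\bar s}{\sqrt{2\pi}}.
$$

This is the bound compared with the argument of Aouali (2026) in Section 1.

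### A.2 Counterexample

*Proof of Proposition 2.* The prior covariance of $\theta_a$ is $(1+\tau^2)I_d$ and $\|X\|=1$, so $U\le\sqrt{1+\tau^2}$.

The variables $Z_a=X^\top(\theta_a-\psi)$ are i.i.d. standard Gaussians, independent of $(D,X)$. Since $r(X,a)=X^\top\psi+Z_a$,

$$
\mathrm{BSO}(\hat\pi_{\mathrm G})=M_K-\mathbb E\big[Z_{\hat\pi_{\mathrm G}(X)}\big].
$$

Given a design with $a\notin L$, the vector $\theta_a-\psi$ is centered and independent of the rewards and of $X$. Hence $\mathbb E[Z_a\mid S,X]=0$ on $\{a\notin L\}$, and

$$
\mathbb E\big[Z_{\hat\pi_{\mathrm G}(X)}\big]
=\sum_a\mathbb E\big[Z_a\mathbf 1\{\hat\pi_{\mathrm G}(X)=a,\ a\in L\}\big]
\le\sum_a\mathbb E[(Z_a)_+]\,\mathbb P(a\in L)=\frac{\mathbb E|L|}{\sqrt{2\pi}}.\qquad∎
$$

### A.3 Explicit Bounds

**Proof idea.** We track the expected covariance one sample at a time, which gives (8) through Theorem 1. For (9), we use that the optimal action is independent of the reward noise. The noise therefore averages out, and only the shrinkage toward the prior remains.

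**Lemma 4 (Covariance Decay).** *Under (A0)–(A2), for every action $a$,*

$$
\mathbb E[\tilde\Sigma_a]\preceq\frac{\sigma_0^2}{1+\beta np_a}\,I.
$$

*Proof.* Let $P_k$ be the matrix $\tilde\Sigma_a$ computed from the first $k$ samples, so that $0\prec P_k\preceq P_0=\sigma_0^2I$. The Sherman–Morrison identity gives

$$
P_{k+1}=P_k-\mathbf 1\{A_{k+1}=a\}\,\frac{P_kX_{k+1}X_{k+1}^\top P_k}{\sigma^2+X_{k+1}^\top P_kX_{k+1}}.
$$

The denominator is at most $\sigma^2+\sigma_0^2$. The new sample is independent of $P_k$, and $\mathbb E[\mathbf 1\{A_{k+1}=a\}X_{k+1}X_{k+1}^\top]\succeq gp_aI$.

Fix a unit vector $v$, and put $u_k=\mathbb E[v^\top P_kv]>0$ and $\gamma=gp_a/(\sigma^2+\sigma_0^2)$. Using $\|P_kv\|\ge v^\top P_kv$ and Jensen's inequality,

$$
u_k-u_{k+1}\ge\gamma\,\mathbb E\|P_kv\|^2\ge\gamma u_k^2\ge\gamma u_ku_{k+1}.
$$

Thus $1/u_{k+1}\ge1/u_k+\gamma$, and $1/u_n\ge\sigma_0^{-2}+n\gamma=\sigma_0^{-2}(1+\beta np_a)$. ∎

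*Proof of Theorem 3.* The pair $(X,A_*)$ is a function of $(X,\theta)$. It is therefore independent of $D$, and hence of the matrices $\tilde\Sigma_a$. So Lemma 4 may be applied conditionally on $(X,A_*)$.

**Proof of (8).** By (3), together with $W_a\bar\Sigma W_a^\top\preceq\tau^2I$ and $\tilde\Sigma_a\preceq\sigma_0^2I$,

$$
\hat\Sigma_a\preceq\tilde\Sigma_a+\tau^2\sigma_0^{-4}\tilde\Sigma_a^2\preceq(1+\tau^2/\sigma_0^2)\,\tilde\Sigma_a.
$$

Jensen's inequality and Lemma 4 give

$$
U^2\le(1+\tau^2/\sigma_0^2)\,\mathbb E[X^\top\tilde\Sigma_{A_*}X]\le(\sigma_0^2+\tau^2)\rho_n.\tag{13}
$$

Inserting this in (6) proves (8).

**Proof of (9).** By (4), $\mathrm{BSO}(\hat\pi_{\mathrm G})\le\mathbb E[X^\top(\theta_{A_*}-\hat\mu_{A_*})]$. By (3),

$$
\theta_a-\hat\mu_a=\sigma_0^{-2}\tilde\Sigma_a(\theta_a-W_a\bar\mu)-\sigma^{-2}\tilde\Sigma_a\sum_{i:A_i=a}\eta_iX_i.
$$

The last term has mean zero given $(\theta,D,X)$, and these variables determine $A_*$. Hence

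$$
\mathrm{BSO}(\hat\pi_{\mathrm G})\le\mathbb E[\xi_{A_*}],\qquad \xi_a:=\sigma_0^{-2}X^\top\tilde\Sigma_a(\theta_a-W_a\bar\mu).
$$

Write $\theta_a-W_a\bar\mu=(\theta_a-W_a\psi)+W_a(\psi-\bar\mu)$. Given $(D,X)$, the two summands are jointly Gaussian and centered, with covariances $\sigma_0^2I$ and $W_a\bar\Sigma W_a^\top\preceq\tau^2I$. So $\xi_a$ is a centered Gaussian given $(D,X)$. By the triangle inequality in $L^2$, its conditional standard deviation $w_a$ satisfies

$$
w_a\le(\sigma_0+\tau)\,\sigma_0^{-2}\|\tilde\Sigma_aX\|\le\sigma_0+\tau.
$$

With $c=\sqrt{2\log(Kn)}$, inequality (11) gives

$$
\mathbb E[\xi_{A_*}]\le c\,\mathbb E[w_{A_*}]+\sum_a\mathbb E[(\xi_a-cw_a)_+]\le c\,\mathbb E[w_{A_*}]+\frac{\sigma_0+\tau}{n}.
$$

For fixed $a$ and $\|x\|\le1$, we have $\|\tilde\Sigma_ax\|^2\le\operatorname{tr}(\tilde\Sigma_a)\,x^\top\tilde\Sigma_ax$. By Cauchy–Schwarz and Lemma 4,

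$$
\mathbb E\|\tilde\Sigma_ax\|\le\sqrt{\mathbb E[\operatorname{tr}\tilde\Sigma_a]\;\mathbb E[x^\top\tilde\Sigma_ax]}\le\frac{\sqrt d\,\sigma_0^2}{1+\beta np_a}.
$$

Therefore $\mathbb E[w_{A_*}]\le(\sigma_0+\tau)\sqrt d\,\rho_n$, which proves (9).

**Proof of (10).** Since $\beta\le g\le1$, we have $\rho_n\le Q_n/\beta$. If $K\le e^{2d-1}/(4d)$, then (1) holds by Theorem 1, and (13) gives (10).

If instead $np_a\ge\log(Kn)$ for all $a$, then $Q_n\log(Kn)\le1$, so $\sqrt{\log(Kn)}\,\rho_n\le\sqrt{Q_n}/\beta$. Also $Q_n\ge1/(n+1)$, so $1/n\le\sqrt{2Q_n}$. Substituting both in (9) gives (10), with $2\sqrt2<3$ as the numerical constant. ∎
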